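# The Social Cost of Strategic Classification Without Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution that commits to a strategy-robust threshold imposes costs on the qualified individuals who must clear it. Milli, Miller, Dragan and Hardt showed that Nash equilibria offer relief. When everyone faces the same costs, the equilibrium thresholds form an interval whose most burdensome point is the Stackelberg threshold.

We determine how much of this survives when one group's costs are $\kappa$ times the other's. Every equilibrium can then be *more* burdensome than the Stackelberg threshold, and we find the exact worst-case excess. Every equilibrium can also be no better than a constant rule while commitment is almost perfectly accurate. Finally, for every $\kappa>1$, finding an equilibrium is CLS-complete, although the institution only chooses a threshold on a line.

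## 1 Introduction

People adapt to the rules that classify them, and institutions respond by raising the bar. Milli et al. [1] measured the resulting harm to qualified individuals by the *social burden*. For outcome monotonic costs, they proved that accuracy gained in this way always adds to the burden.

They also identified a remedy. An institution need not commit to the accuracy-maximizing Stackelberg threshold $\tau^*$. It can settle for a Nash equilibrium, in which its rule is optimal for the behavior it observes. By their Lemma 3.2, the equilibrium thresholds form an interval $[\tau_N,\tau^*]$. Equilibria therefore add no burden, need not sacrifice accuracy, and are easy to find.

That lemma assumes a single cost function. The same paper argues that costs differ across groups, and calls a group *disadvantaged in cost* if its costs are multiplied by some $\kappa>1$. The two ideas are not combined there. Later work showed that deterministic equilibria can disappear when some individuals never adapt [5]. Randomized equilibria still exist, so one might hope that they keep the guarantees.

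We show that all three guarantees fail, for every cost ratio $\kappa>1$ and every size of the disadvantaged group.

### 1.1 Our Contributions

We consider two identically distributed groups, outcome monotonic costs, and randomized thresholds on a finite score. Let $\beta$ be the share of the disadvantaged group. Let $\nu$ be the Bayes error divided by the fraction of positive individuals.

1. We compare the least burdensome equilibrium with the Stackelberg threshold, measuring burden by the utility that positive individuals lose. The worst-case excess is exactly
$$\Big(1-\frac1\kappa\Big)\big(\beta+(1-\beta)\nu\big)$$
for all values of the three parameters (Theorems 3.1 and 3.2).
2. We construct populations where the Stackelberg threshold is almost perfectly accurate, while no equilibrium does noticeably better than rejecting everyone (Theorem 4.1).
3. We prove that finding an equilibrium is CLS-complete for all fixed $\kappa>1$ and $\beta\in(0,1)$ (Theorem 5.1). The problem is trivial when $\kappa=1$.

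In all our instances, each group on its own can be classified with Bayes accuracy by an equilibrium threshold. The failures come from applying one rule to both groups.

## 2 Model

**Population.** Features lie in $\mathcal X=\{1,\dots,n\}$, and point $x$ has mass $\mu(x)>0$. The outcome likelihood $\ell(x)=\mathbb P(Y=1\mid X=x)\in(0,1)$ is strictly increasing and never equals $1/2$. A point is *good* if $\ell(x)>1/2$ and *bad* otherwise, and both kinds occur. Its *weight* is $w(x)=(2\ell(x)-1)\mu(x)$. Let
$$P=\sum_{x\text{ good}}w(x),\qquad e=\sum_x\min\{\ell(x),1-\ell(x)\}\,\mu(x).$$
Here $e$ is the Bayes error. We have
$$\ell(x)\mu(x)=\max\{w(x),0\}+\min\{\ell(x),1-\ell(x)\}\,\mu(x),\tag{1}$$
so $\mathbb P(Y=1)=P+e$ and $\nu=e/(P+e)$. In examples we specify $w$ and $\ell$, which determine $\mu$, and omit the common normalizing factor.

**Assumptions on costs.** As in [1], the cost $c$ is *outcome monotonic*. It vanishes when $x'\le x$. When $x'>x$, the cost $c(x,x')$ is positive, strictly decreasing in $x$, and strictly increasing in $x'$.

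Groups $a$ and $b$ have shares $s_a=1-\beta$ and $s_b=\beta$, independently of $(X,Y)$. Their costs are $c_a=c$ and $c_b=\kappa c$. A *type* $\theta=(x,g)$ has weight $w_\theta=s_gw(x)$ and cost $c_\theta(x')=c_g(x,x')$. It is good or bad according to $x$.

The Nash lemma of [1] uses continuity to obtain a threshold that exactly the good individuals can afford. We assume this property directly.

**Definition 2.1 (Regular instance).** An instance is regular if each group $g$ has a threshold $\tau_g\in\mathcal X$ such that $c_g(x,\tau_g)\le1$ exactly when $x$ is good.

**Strategic classification.** The institution draws a threshold $\tau\in\{1,\dots,n+1\}$ and accepts reports $x'\ge\tau$. Equivalently, it chooses a non-decreasing *classifier* $f:\mathcal X\to[0,1]$, where $f(x')=\mathbb P(\tau\le x')$. Moving down never helps an individual. In keeping with the tie-breaking of [1], nobody does so. Type $\theta=(x,g)$ obtains utility
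$$u_\theta(f)=\max_{x'\ge x}\,\big(f(x')-c_\theta(x')\big)\ge0.$$
Given possibly randomized reports, let
$$W(x')=\sum_\theta w_\theta\,\mathbb P(\theta\text{ reports }x'),\qquad V(\tau)=\sum_{x'\ge\tau}W(x').$$
The institution's accuracy is $\mathbb P(Y=0)$ plus its *gain* $\sum_{x'}f(x')W(x')=\mathbb E\,V(\tau)$.

**Definition 2.2 (Equilibrium).** An equilibrium consists of a classifier $f$ and best responses to it, such that $f$ maximizes the gain for the resulting $W$. Equivalently, every threshold drawn with positive probability maximizes $V$.

A *Stackelberg threshold* $\tau^*$ maximizes the gain under commitment,
$$\Gamma(\tau)=\sum_\theta w_\theta\,\mathbb I\{c_\theta(\tau)\le1\},\qquad\Gamma(n+1)=0.$$
If $\kappa=1$, a Stackelberg threshold of a regular instance accepts exactly the good individuals. It is therefore an equilibrium, as in [1].

**Social burden.** Milli et al. define the social burden as
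$$\mathcal B_+(f)=\mathbb E\Big[\min_{x':f(x')=1}c_\theta(x')\ \Big|\ Y=1\Big].$$
They also consider the expected utility of positive individuals, which gives credit for partial chances of acceptance. We write it as a loss.

**Definition 2.3 (Realized burden).** The realized burden is $\mathcal R_+(f)=1-\mathbb E[u_\theta(f)\mid Y=1]$.

For a deterministic threshold, $\mathcal R_+$ is the social burden with each individual's cost capped at $1$. For every classifier, $\mathcal R_+\le\mathcal B_+$.

## 3 Equilibrium Versus Social Burden

We first show that some equilibrium stays within the claimed distance of the Stackelberg burden. We then give instances in which every equilibrium is that far away.

### 3.1 General Bound

Good types share the institution's interests, and bad types oppose them. This suggests the potential
$$\Phi(f)=\sum_\theta w_\theta u_\theta(f).$$
For an assignment $\sigma$ of reports to the good types, define also
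$$\Phi_\sigma(f)=\sum_{\theta\text{ good}}w_\theta\big(f(\sigma_\theta)-c_\theta(\sigma_\theta)\big)+\sum_{\theta\text{ bad}}w_\theta u_\theta(f).$$
Then $\Phi_\sigma(f)\le\Phi(f)$, with equality exactly when $\sigma$ consists of best responses to $f$. The next lemma adapts the team-maxmin argument of von Stengel and Koller [8].

**Lemma 3.1.** *Let $\mathcal F$ be a polytope of classifiers. Suppose that $f$ maximizes $\Phi_\sigma$ over $\mathcal F$ and that $\sigma$ consists of best responses to $f$. Then the bad types have randomized best responses under which $f$ maximizes the gain over $\mathcal F$. In particular, this applies to every maximizer of $\Phi$ over $\mathcal F$.*

*Proof.* Let $\rho$ denote randomized reports of the bad types. Let $H(f,\rho)$ be the $w_\theta$-weighted sum of all types' payoffs under $(\sigma,\rho)$. It is affine in each argument. Bad weights are negative, so $\Phi_\sigma(f)=\min_\rho H(f,\rho)$.

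By the minimax theorem, some $\rho$ makes $(f,\rho)$ a saddle point. Since $\rho$ minimizes $H(f,\cdot)$, it consists of best responses. Since $H(\cdot,\rho)$ is the gain minus a constant, $f$ maximizes the gain.

Finally, if $f$ maximizes $\Phi$, take $\sigma$ to be best responses to $f$. Then $f$ also maximizes $\Phi_\sigma$. ∎

**Theorem 3.1.** *Every regular instance with $\kappa>1$ has an equilibrium $f$ such that, for every Stackelberg threshold $\tau^*$:*

1. *$u_\theta(f)\ge u_\theta(\tau^*)-(1-1/\kappa)$ for every type $\theta$;*
2. *$\mathcal R_+(f)\le\mathcal R_+(\tau^*)+(1-1/\kappa)\big(\beta+(1-\beta)\nu\big)$.*

*Proof.* Choose $\tau_b$ as small as possible. It accepts all good types in both groups. Any lower threshold accepts everyone that $\tau_b$ accepts, together with some bad type from group $b$, so it has smaller gain. Also $\Gamma(\tau_a)\ge(1-\beta)P>0$. Hence $\tau_b\le\tau^*\le n$.

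Let $f$ maximize $\Phi$ over $\mathcal F=\{f:f(\tau_b)\ge1/\kappa\}$, and take the responses from Lemma 3.1.

*The classifier $f$ is an equilibrium.* If $f(\tau_b)>1/\kappa$, the extra constraint is slack. The gain is linear, so $f$ maximizes it over all classifiers.

Suppose instead that $f(\tau_b)=1/\kappa$. Let $\tau'$ be the least threshold above $\tau_b$ that has positive probability. Probability can be moved from $\tau'$ to any threshold without leaving $\mathcal F$, so $\tau'$ maximizes $V$.

On $[\tau_b,\tau')$ we have $f=1/\kappa$. Every bad type must pay more than $1/\kappa$ to reach this interval, so none reports there. Thus $V(\tau_b)\ge V(\tau')$, and $\tau_b$ also maximizes $V$. Probability can be moved from any threshold to $\tau_b$ without leaving $\mathcal F$. Therefore every threshold in use maximizes $V$.

*Individual losses.* Let $L_\theta=u_\theta(\tau^*)-u_\theta(f)$. Every report accepted by $\tau^*$ is accepted by $f$ with probability at least $1/\kappa$. So $L_\theta\le1-1/\kappa$, which is the first claim.

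*Aggregate loss.* Consider the classifier
$$f^\circ(x)=\max\big\{\mathbb I\{x\ge\tau^*\},\ \mathbb I\{x\ge\tau_b\}/\kappa\big\},$$
which lies in $\mathcal F$. Compared with $\tau^*$, it leaves the utility of bad types unchanged and does not lower that of good types. Hence $\Phi(f)\ge\Phi(f^\circ)\ge\Phi(\tau^*)$.

Let $N^*$ be the total absolute weight of the bad types that $\tau^*$ accepts. All other bad types have $L_\theta\le0$, so
$$\sum_{\theta\text{ good}}w_\theta L_\theta\le\sum_{\theta\text{ bad}}|w_\theta|L_\theta\le(1-1/\kappa)N^*.$$
Moreover, $P-N^*\ge\Gamma(\tau^*)\ge\Gamma(\tau_a)\ge(1-\beta)P$, which gives $N^*\le\beta P$.

Split the positive individuals according to (1). Apply the aggregate bound to the first part and the individual bound to the second:
$$\mathcal R_+(f)-\mathcal R_+(\tau^*)\le\Big(1-\frac1\kappa\Big)\frac{\beta P+e}{P+e}=\Big(1-\frac1\kappa\Big)\big(\beta+(1-\beta)\nu\big).\qquad∎$$

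### 3.2 A Matching Example

A committed institution may tolerate gaming by the advantaged group, because stopping it would exclude too many disadvantaged individuals. Without commitment it cannot do so. Once gamers outweigh the qualified individuals at the threshold, it prefers to reject that whole pool.

**Theorem 3.2.** *Let $\kappa>1$, $\beta,\nu\in(0,1)$ and $\varepsilon>0$. There is a regular four-point instance with these parameters whose unique Stackelberg threshold has $\mathcal B_+(\tau^*)\le\varepsilon$, while every equilibrium $f$ has*
$$\mathcal R_+(f)\ge\Big(1-\frac1\kappa\Big)\big(\beta+(1-\beta)\nu\big)-\varepsilon.$$

*Proof.* Let $\delta>0$ be small. Constants in $O(\delta)$ may depend on $\kappa,\beta,\nu$. Use the following instance.

| $x$ | $w(x)$ | $\ell(x)$ | $c(x,2)$ | $c(x,3)$ | $c(x,4)$ |
|---|---|---|---|---|---|
| 1 | $-(\beta-\delta)/(1-\beta)$ | $\delta$ | $1/\kappa+\delta$ | $1$ | $2$ |
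| 2 | $\beta-2\delta$ | chosen below | $0$ | $1-\delta$ | $1$ |
| 3 | $1-\beta+2\delta$ | $1-2\delta$ | $0$ | $0$ | $1-\delta$ |
| 4 | $\delta$ | $1-\delta$ | $0$ | $0$ | $0$ |

The cost is outcome monotonic, and the instance is regular with $\tau_b=2$ and $\tau_a=4$. Group $b$ cannot afford any upward move.

We have $P=1+\delta$, and points $1,3,4$ contribute $O(\delta)$ to $e$. As $\ell(2)$ decreases from $1-2\delta$ to $1/2$, the contribution of point $2$ grows continuously from $O(\delta)$ to infinity. Choose $\ell(2)$ so that $e/(P+e)=\nu$. By (1),
$$\mathbb P(X=2\mid Y=1)=\beta+(1-\beta)\nu-O(\delta).\tag{2}$$

The gains under commitment satisfy
$$\Gamma(2)=1-\beta+2\delta,\qquad\Gamma(3)=\Gamma(2)-\beta w(2),\qquad\Gamma(4)=1-\beta+\delta,$$
and $\Gamma(1)=\Gamma(2)+\beta w(1)<\Gamma(2)$. So $\tau^*=2$ is unique. Only individuals at point $1$ bear any burden under it, and $\mathcal B_+(\tau^*)=O(\delta)$.

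Now take any equilibrium. Type $(1,b)$ stays at $1$, so $W(1)<0$ and $f(1)=0$. Suppose $f(2)>1/\kappa+\delta$. Then report $2$ is the unique best response of type $(1,a)$, and
$$W(2)\le(\beta-2\delta)-(\beta-\delta)<0.$$
Lowering $f(2)$ to zero would increase the gain, a contradiction. Hence $f(2)\le1/\kappa+\delta$.

An individual at point $2$ obtains at most $\delta$ by moving, so her utility is at most $1/\kappa+\delta$. Together with (2), this proves the claim. ∎

The reversal is larger for the uncapped burden. It also affects the *social gap* of [1], which is the value of $\mathcal B_+$ for group $b$ minus its value for group $a$.

**Corollary 3.1.** *For small $\delta$, the Stackelberg threshold in this instance has social burden and social gap at most $\varepsilon$. Every equilibrium has social burden at least $\beta+(1-\beta)\nu-\varepsilon$ and social gap at least $(\kappa-1)(\beta+(1-\beta)\nu)-\varepsilon$.*

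*Proof.* No bad type can afford report $4$, so in equilibrium $f(4)=1$ and all burdens are finite. Since $f(2)<1$, certain acceptance costs an individual at point $2$ at least $1-\delta$. The groups are identically distributed, so the gap is always $\kappa-1$ times the burden of group $a$. Now apply (2). ∎

## 4 Equilibrium Versus Institutional Utility

With a single cost, giving up commitment need not reduce accuracy. With two costs, a few good individuals may be unable to afford the Stackelberg threshold. The institution then wants to accept their lower reports. Doing so removes everyone else's reason to separate from the bad types.

**Theorem 4.1.** *Let $\kappa>1$, $\beta\in(0,1)$ and $\varepsilon>0$. There is a regular four-point instance in which the Stackelberg accuracy is at least $1-\varepsilon$, while every equilibrium has gain at most $\varepsilon$ and accuracy at most $1/(2-\beta)+\varepsilon$.*

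*Proof.* For small $\delta>0$, use the following instance.

| $x$ | $w(x)$ | $\ell(x)$ | $c(x,2)$ | $c(x,3)$ | $c(x,4)$ |
|---|---|---|---|---|---|
| 1 | $-(1+2\delta)/(1-\beta)$ | $\delta$ | $1-2\delta$ | $1-\delta$ | $2$ |
| 2 | $\delta$ | $1-3\delta$ | $0$ | $\delta$ | $1$ |
| 3 | $1$ | $1-2\delta$ | $0$ | $0$ | $1/\kappa$ |
| 4 | $\delta$ | $1-\delta$ | $0$ | $0$ | $0$ |

The cost is outcome monotonic, and again $\tau_b=2$ and $\tau_a=4$. Threshold $4$ rejects all bad types and accepts all good types except $(2,b)$. Its accuracy is $1-O(\delta)$.

In any equilibrium $W(1)<0<W(4)$, so $f(1)=0$ and $f(4)=1$. Type $(2,b)$ reports $2$ or $3$. If $f(3)<1-2\delta$, no bad type makes either report, and accepting both would increase the gain. Hence $f(3)\ge1-2\delta$. All types at points $2$ and $3$ then strictly prefer report $3$ to report $4$, so $V(4)=\delta$.

Suppose $f(3)=1$. Then type $(1,a)$ moves, so $V(2)=0<V(4)$. Threshold $2$ is therefore unused, and $f(2)=0$. Type $(1,a)$ must then report $3$, so $V(3)\le0<V(4)$. But threshold $3$ is drawn with probability one, a contradiction.

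Thus $f(3)<1$, threshold $4$ is in use, and the gain equals $V(4)=\delta$ before normalization. Finally, $\mathbb P(Y=0)=1/(2-\beta)+O(\delta)$. ∎

An equilibrium is always at least as accurate as both constant rules, so its gain is at least $0$ and its accuracy at least $1/2$. Theorem 4.1 approaches both limits as $\beta\to0$. An arbitrarily small group with an arbitrarily small disadvantage can thus reduce the best equilibrium accuracy from nearly $1$ to nearly $1/2$.

## 5 Finding an Equilibrium

It remains to ask whether some simple description replaces the interval $[\tau_N,\tau^*]$. The class CLS equals PPAD $\cap$ PLS and captures the problem of finding stationary points of gradient descent [9]. Its complete problems are believed to have no polynomial-time algorithm.

**Theorem 5.1.** *Fix rationals $\kappa>1$ and $\beta\in(0,1)$. Given a regular instance with rational data written in binary, finding an equilibrium is CLS-complete.*

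The proof is in the appendix. It simulates an arbitrary quadratic program, using acceptance probabilities as the variables. There are two obstacles. A finite population has a piecewise linear potential, which must imitate a quadratic to exponential precision. In addition, indifferent types may break ties differently, which can create equilibria unrelated to the quadratic.

We overcome the first by repeatedly folding an interval in half. For the second, we design the fold so that the individuals' own incentives rule out the harmful ways of breaking ties.

## 6 Related Work

**Strategic classification.** Hardt et al. [2] study the Stackelberg solution, and Brückner et al. [3] advocate Nash equilibria. The costs, burden measures and notion of disadvantage used here are due to Milli et al. [1].

The closest later result is by Jagadeesan et al. [5]. They show that deterministic stable thresholds cease to exist when a strategic population is mixed with non-strategic individuals. Braverman and Garg [6] show that a randomized classifier that beats every deterministic one is unstable in their one-dimensional model. These results concern whether certain classifiers are stable. Ours bound the burden and accuracy of all randomized equilibria, for every cost ratio.

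**Fairness.** Hu et al. [4] analyze the errors that a committed institution makes on groups with unequal costs. Frankel and Kartik [7] show that differences in gaming ability degrade information in signaling equilibria, and that commitment can improve it. Theorem 4.1 is an extreme instance of this effect for thresholds. Theorem 3.2 shows that commitment can also protect the people being classified.

**Computing equilibria.** Anagnostides et al. [12] prove PPAD-hardness of stable points in strategic classification when costs depend on the classifier. Our costs are fixed.

Hollender et al. [11] prove CLS-completeness for two-team polymatrix games with independent adversaries. Our game is best-response equivalent to such a game, and our membership proof uses linear programming duality as theirs does. Their hardness proof, like that for network coordination games [13], is free to choose the payoff matrices. Here an individual's payoff is always her acceptance probability minus a cost.

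We reduce from the theorem of Fearnley et al. [10]. The idea of doubling the number of linear pieces by traversing a subnetwork in both directions comes from Zadeh's minimum-cost flow examples [15].

## 7 Discussion of the Model

Our upper bound concerns realized burden. Corollary 3.1 shows that no bound vanishing as $\kappa\to1$ holds for the uncapped burden.

Our lower bounds use the convention that individuals do not lower their scores. Without it, everyone could pool at the lowest score, which gives a trivial equilibrium. The lower bounds also use finite scores and the full generality of outcome monotonic costs. We do not determine the worst case for a particular family, such as linear costs on a continuum.

Theorem 5.1 concerns exact equilibria and uses numbers with polynomially many bits. Coarse approximations are easy. After $O(1/\varepsilon)$ linear programs, the local search in Appendix A.5 finds strategies in which the institution and all bad types best respond, and the good types have total weighted regret at most $\varepsilon$.

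## A Proof of Theorem 5.1

We start from the following result of [10], in the approximate form also used in [11].

**Theorem A.1 (Fearnley et al.).** *Given a rational quadratic polynomial $\Psi$ and $\varepsilon>0$ in binary, it is CLS-hard to find $p\in[0,1]^d$ such that $\partial_i\Psi(p)\le\varepsilon$ whenever $p_i<1$, and $\partial_i\Psi(p)\ge-\varepsilon$ whenever $p_i>0$.*

We pass through an intermediate problem. A *network* has nodes with positions $p_i\in[-4,4]$, including a *ground* node fixed at $0$. It also has a list of *terms*
$$w_T\max_{i\in S_T}\,(p_i-\omega_{T,i}),$$
with rational offsets $\omega_{T,i}$ and nonzero rational weights $w_T$ of either sign.

A *state* specifies the positions and divides each weight $w_T$, in nonnegative proportions, among the nodes that attain its maximum. Different terms may break the same tie differently. The *force* $F_i$ is the total weight placed on node $i$. The state is *balanced* if every non-ground node satisfies
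$$p_i<4\ \Rightarrow\ F_i\le0,\qquad p_i>-4\ \Rightarrow\ F_i\ge0.$$

We name nodes by their positions. A *terminal* is a node plus a constant. Linear functions are sums of terms, as are $(s-t)_+=\max(s,t)-t$ and $|s-t|=2\max(s,t)-s-t$. Their forces are derivatives. At a kink, the force may be any value between the one-sided derivatives.

Sections A.1–A.3 show that finding a balanced state is CLS-hard. Section A.4 embeds any network in a regular instance, and Section A.5 proves membership in CLS.

### A.1 Amplifying a Small Force

Fix $0<h\le1/10$ and $K\ge1$. Let $\eta_j=2^jh/4$ and $d_j=4^{-j}h$, and let $M\ge1$ be least with $5\eta_{M-1}>2K$. An *amplifier* on a node $z$ has new nodes $z_0,\dots,z_M$. For $0\le j\le M$ it has the *stops*
$$-25\eta_M(z_j-z-d_j)_+-25\eta_M(z-z_j-d_j)_+.$$
For $0\le j<M$ it has *stage* $j$:
$$\eta_j\sum_{i=-2}^{2}\Big(\big|z_j-z-id_j/3\big|-\big|z_j-z_{j+1}-id_j/3\big|\Big).$$

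**Lemma A.1.** *Suppose that outside terms exert a force of magnitude at most $3h$ on $z_0$, at most $2K$ on $z_M$, and none on the other $z_j$. In a balanced state, $|z_j-z|\le d_j\le h$ for all $j$. If also $|z|<4-h$, then an outside force of at least $h$ on $z_0$ implies $z_M>z$, and one of at most $-h$ implies $z_M<z$.*

*Proof.* Apart from its stops, the forces on $z_j$ total at most $22\eta_M$ in magnitude. If $z_j>z+d_j$, the force on $z_j$ is therefore negative although $z_j>-4$. This contradicts balance. The other side is symmetric.

Stage $j$ exerts a force of magnitude at most $2\eta_j$ on $z_j$. Indeed, the two forces with index $i$ cancel unless $id_j/3$ lies in the closed interval between $z_j-z$ and $z_j-z_{j+1}$. That interval has length at most $d_j/4$, so it contains at most one such point.

If $|z|<4-h$, every $z_j$ has zero total force. An outside force of at least $h>2\eta_0$ on $z_0$ must be opposed by the upper stop, so $z_0=z+d_0$.

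Whenever $z_j=z+d_j$, we have $z_j-z_{j+1}\ge3d_j/4>2d_j/3$. Stage $j$ then exerts force $5\eta_j$ on $z_{j+1}$. This exceeds $2\eta_{j+1}$, and it exceeds $2K$ when $j+1=M$. Hence $z_{j+1}=z+d_{j+1}$. By induction $z_M>z$. The negative case is symmetric. ∎

### A.2 Folding an Interval

A *fold* on terminals $s,t$ has new nodes $y,z$, an amplifier on $z$, and the following terms:

- (T1) $\ 2K\max(s,t,z_M)$
- (T2) $\ Ky-2K\max(s,t,y,z)$
- (T3) $\ Kz-K\max(s,z)-K\max(t,z)$
- (T4) $\ -4K(z-s-3h)_+-4K(z-t-3h)_+$
- (T5) $\ h(z_0-z)-2h(z_0-s-\tfrac32h)_+-2h(z_0-t-\tfrac32h)_+$

Its weights sum to zero. In any state, it exerts a force of magnitude at most $10K$ on each terminal. Its purpose is to attach $y$ to the higher terminal and $z$ to the lower one.

**Lemma A.2.** *Consider a balanced state with $|s|,|t|\le3$. Suppose the rest of the network exerts forces of magnitude at most $K/2$ on $y$ and $z$, and does not touch $z_0,\dots,z_M$.*

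1. *We have $\min(s,t)\le z\le\min(s,t)+3h$ and $y=\max(s,t,z)$.*
2. *If the outside forces are $\phi$ on $y$ and $-\phi$ on $z$, the fold exerts opposite forces on its terminals, of magnitude at most $|\phi|+2h$. If moreover $|s-t|>4h$, the force on the higher terminal is exactly $\phi$.*

*Proof.* By symmetry, assume $s\ge t$. Call $\{z,z_0,\dots,z_M\}$ the *cluster*. By Lemma A.1, it lies within $h$ of $z$. The amplifier and the term $h(z_0-z)$ exert zero total force on it.

If $z<t$, the total force on the cluster is at least $K-K/2>0$, although all its nodes lie below $4$. If $z>t+3h$, the total is at most $2K+K-4K+K/2<0$, although all its nodes lie above $-4$. Both cases contradict balance.

Similarly, the force on $y$ is positive if $y<\max(s,t,z)$ and negative if $y>\max(s,t,z)$. This proves part 1. All nodes of the fold are therefore interior and have zero force.

For part 2, the fold's forces on its own nodes sum to zero, so its forces on $s$ and $t$ are opposite. Let $F$ be its force on $s$. We name the ways in which ties are broken.

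- (T1) is divided among $s,t,z_M$ in proportions $\xi_s,\xi_t,\xi_z$.
- Balance at $y$ places weight $-(K+\phi)$ of the maximum in (T2) on $y$. The remaining $-(K-\phi)$ is divided among $s,t,z$ in proportions $\zeta_s,\zeta_t,\zeta_z$.
- The two maxima in (T3) place proportions $\chi_s$ on $s$ and $\chi_t$ on $t$.
- (T4) and (T5) together exert forces $\lambda_s,\lambda_t\ge0$ on $s,t$.

For either terminal $r$, we have $\lambda_r=0$ if $z\le r$, and $\lambda_r\le2h$ if $z<r+3h$. Balance of the cluster gives
$$2K\xi_z-(K-\phi)\zeta_z+K(\chi_s+\chi_t-1)-\phi=\lambda_s+\lambda_t.\tag{3}$$
The fold's force on $t$ is
$$-F=2K\xi_t-(K-\phi)\zeta_t-K\chi_t+\lambda_t.\tag{4}$$

*Case 1: $z>s$.* Here $\zeta_z=1$ and $\chi_s=\chi_t=0$. Equation (3) becomes $2K(\xi_z-1)=\lambda_s+\lambda_t$. So $\xi_z=1$ and $\lambda_t=0$, which gives $F=0$.

*Case 2: $z=s=t$.* Here $\lambda_s=\lambda_t=0$, and (T5) exerts force $h$ on $z_0$. By Lemma A.1, $z_M>z$, so $\xi_z=1$. Equation (3) becomes
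$$(K-\phi)(1-\zeta_z)+K(\chi_s+\chi_t)=0.$$
So $\zeta_z=1$ and $\chi_t=0$, which gives $F=0$.

*Case 3: $t<s$ and $z\le s$.* Here $\xi_t=\zeta_t=\lambda_s=0$. Equations (3) and (4) give
$$F=K\chi_t-\lambda_t=\phi-2K\xi_z+(K-\phi)\zeta_z+K(1-\chi_s).\tag{5}$$

- If $z=t$, then $\lambda_t=\zeta_z=0$ and $\chi_s=1$. So $0\le F\le\phi$.
- If $t<z<t+3h$, then $\chi_t=0$ and $|F|=\lambda_t\le2h$.
- If $z=t+3h$, then $\chi_t=0$ and (T5) exerts force $-h$ on $z_0$. By Lemma A.1, $z_M<z\le s$, so $\xi_z=0$. Hence $\phi\le F\le0$.

In every case $|F|\le|\phi|+2h$. Finally, if $s>t+4h$, the whole cluster lies below $s$. Then $\xi_z=\zeta_z=0$ and $\chi_s=1$, so (5) gives $F=\phi$. ∎

### A.3 Simulating a Quadratic

Fix an integer $J\ge1$ and a sign $\pm$. Set $C_k=2^{k-J}$, $K_k=30^{k+1}$ and $h=2^{-J}/(10J)$. A *spring of level $0$* is empty. A *spring of level $k+1$* on terminals $s,t$ consists of:

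- a fold on $s,t$ with $K=K_k$ and nodes $y,z$;
- a spring of level $k$ on the terminals $y-C_k$ and $z$;
- the linear term $\pm C_k(y-z)$.

A spring of level $J$ has $O(J^2)$ terms, and its numbers have $O(J)$ bits.

**Lemma A.3.** *Suppose a spring of level $J$ meets the rest of the network only at its terminals. In a balanced state with $s,t\in[0,1]$, it exerts opposite forces on $s$ and $t$, and its force on $s$ is within $2^{1-J}$ of $\pm(s-t)$.*

*Proof.* We first work downward through the levels. The outside forces on the nodes $y,z$ of level $k+1$ have magnitude at most $10\cdot30^k+1\le K_k/2$. So Lemma A.2(1) applies as long as that level's terminals lie in $[-3,3]$. It gives
$$\max\{0,|s-t|-3h\}\le y-z\le|s-t|.\tag{6}$$
In particular, $|s-t|\le C_{k+1}=2C_k$ implies $|(y-C_k)-z|\le C_k$.

Passing down one level raises the largest terminal magnitude by at most $C_k+3h$. It therefore stays below $1+\sum_{k<J}C_k+3hJ<3$. By induction, (6) holds at every level, and the terminals at level $k$ differ by at most $C_k$.

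We now work upward. We claim that a spring of level $k$ exerts opposite forces on its terminals, with error at most $\varepsilon_k=C_0+10kh$. This holds at level $0$, where the force is zero.

At level $k+1$, the inner spring and the linear term exert forces $\phi$ on $y$ and $-\phi$ on $z$, where $\phi$ is within $\varepsilon_k$ of $\pm(y-z)$. Apply Lemma A.2(2) and (6). If $|s-t|>4h$, the error is at most $\varepsilon_k+3h$. Otherwise it is at most $|\phi|+2h+4h\le\varepsilon_k+10h$. Finally, $\varepsilon_J=2^{1-J}$. ∎

**Lemma A.4.** *Finding a balanced state of a network is CLS-hard.*

*Proof.* Let $p_0=0$ be the ground. Up to a constant, any quadratic can be written as
$$\Psi(p)=\sum_{0\le i<j\le d}\tfrac12A_{ij}(p_i-p_j)^2+\sum_iB_ip_i.$$
Choose $J$ with $2^{1-J}\sum|A_{ij}|\le\varepsilon$. For each nonzero $A_{ij}$, join $p_i$ and $p_j$ by a spring of level $J$ with the sign of $A_{ij}$, and multiply its weights by $|A_{ij}|$. For each $i\ge1$, add
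$$B_ip_i-H(p_i-1)_+-H(-p_i)_+,\qquad H=1+10K_{J-1}\sum|A_{ij}|+\sum|B_i|.$$
The network has polynomial size.

Since $H$ exceeds all other forces on $p_i$, a balanced state has $p_i\in[0,1]$ and $F_i=0$. By Lemma A.3, the springs and the linear term exert a force within $\varepsilon$ of $\partial_i\Psi(p)$. The remaining force is nonnegative if $p_i<1$ and nonpositive if $p_i>0$. So $p$ solves the problem in Theorem A.1. ∎

### A.4 From Networks to Populations

Take a network with $m$ non-ground nodes, and let
$$\Lambda=1+\sum_T|w_T|,\qquad N=\Lambda/\beta,\qquad N'=mN+\Lambda.$$
Using the ground for constants, add a *floor* term $-N\max(p_i,-4)$ for each non-ground node. Add also one *ceiling* term $-N'\max(4,p_1,\dots,p_m)$. Let $Z$ be the total absolute weight of all terms.

Shift the offsets of each term so that the smallest is zero. This does not change its maximizers. Let $Q$ be $9$ plus the largest offset, and set $\omega_{T,i}=Q$ for $i\notin S_T$. When all positions lie in $[-4,4]$, these added options never attain the maximum.

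**Points and weights.** In increasing order, $\mathcal X$ consists of:

- a *guard* point $1$, whose weight is negative and given below;
- points $2,\dots,k$, one for each negative term;
- points $k+1,\dots,r-1$, one for each positive term;
- a point $r$ of weight $1$;
- the $m$ non-ground nodes, each of weight $N$;
- the ground $o=r+m+1$, of weight $(Z+1)/\beta$;
- a top point $n=o+1$, of weight $1$.

The point of term $T$ has weight $w_T/(1-\beta)$, so its type in group $a$ has weight $w_T$. We call this the *term type* of $T$.

Let $D=1/\kappa$ and $\gamma=\min\{D,1-D\}/(4n)$. Choose the guard's weight so that type $(1,a)$ has weight $-2Z'/\gamma$, where $Z'=1+Z/(1-\beta)$. Set $\ell(x)=\frac12+(x-k-\frac12)/(2n)$. The good points are then exactly those with $x>k$, matching the signs of the weights.

**Costs.** For a term's point $x$, let $\omega_{x,j}$ be its offset for node $j$. Let $\omega_{r,o}=0$, and let $\omega_{r,j}=Q$ for the other nodes. Let $\omega_{x,j}=0$ when $x$ is itself a node. For $x<j$, define
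$$c(x,j)=\begin{cases}
\gamma(j-x)&j<r,\\
D+\gamma(k+\frac12-x)&j=r,\\
D+\gamma(j-x)+\gamma\,\omega_{x,j}/(2Q)&r<j\le o,\ x>1,\\
1+\gamma(k+\frac12-x)&j=n,\ x>1,\\
j&j>r,\ x=1.
\end{cases}$$
The offsets contribute between $0$ and $\gamma/2$. Together with $\gamma n\le\min\{D,1-D\}/4$, this makes $c$ outcome monotonic.

The instance is regular, with $\tau_b=r$ and $\tau_a=n$. Neither the guard nor any member of group $b$ can afford a move to a point above $r$.

**Equilibria give balanced states.** Take any equilibrium. For each node $j$, define $p_j$ by
$$f(j)=1-\gamma(o-j)+\gamma p_j/(2Q).$$

*Step 1: $p_o=0$.* No bad type can afford $n$, so $W(n)>0$. Type $(o,b)$ stays at $o$, so $W(o)\ge(Z+1)-Z>0$. Hence $f(o)=f(n)=1$.

*Step 2: term types choose maximizers.* Suppose type $(1,a)$ has utility above $\gamma$. It then reports only points $j\le r$ with $f(j)>\gamma$. The positive weight on points $j\le r$ is at most $Z'$, so
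$$\sum_{j\le r}f(j)W(j)\le-2Z'+Z'<0.$$
Setting $f$ to zero on these points would increase the gain, a contradiction. Hence $f(j)\le c(1,j)+\gamma$ for all $j\le r$. In particular, $f(r)\le D+\gamma n$.

A term type at $x$ therefore obtains at most $\gamma x\le\gamma n$ from any report $j\le r$. It obtains at most $\gamma n$ from report $n$, and at least $1-D-\gamma n\ge3\gamma n$ from the ground. So it reports a node. Its utility at node $j$ is a constant plus $\gamma(p_j-\omega_{x,j})/(2Q)$, so it chooses maximizers of $p_j-\omega_{x,j}$.

*Step 3: $\max_jp_j\le4$.* Otherwise, let $U$ be the set of nodes that attain the maximum. The ceiling type reports only in $U$. The positive weight that can reach $U$ is less than $mN+\Lambda=N'$, so $\sum_{j\in U}W(j)<0$.

Every $j\in U$ has $f(j)>f(j-1)$. If $j-1$ is a node, this follows from $p_j\ge p_{j-1}$. If $j-1=r$, it follows from $f(j)\ge1-\gamma n>D+\gamma n$. Slightly lowering $f$ on $U$ is thus feasible and increases the gain, a contradiction.

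*Step 4: $\min_jp_j\ge-4$.* Otherwise, let $i$ attain the minimum. All floor and ceiling types strictly prefer the ground to $i$. Type $(i,b)$ stays at $i$, so $W(i)\ge\beta N-(\Lambda-1)=1$. Since $p_{i+1}\ge p_i$, we have $f(i+1)>f(i)$. Slightly raising $f(i)$ increases the gain, a contradiction.

*Step 5: balance.* Now $|p_j|\le4<Q/2$ for every node, so $f(r)<f(r+1)<\dots<f(o)$. At a non-ground node $i$, the value $f(i)$ can be moved in either direction. Hence $W(i)=0$.

Individuals who start at a node stay there, since staying yields at least $1-\gamma n$ and moving yields less than $1-D$. Those at $r$ never report a non-ground node. Each term type reports only nodes in $S_T$.

The reports of the original term types thus define a state of the network. Its forces satisfy
$$0=W(i)=F_i+N(1-q_i)-N'q_i',$$
where $q_i$ and $q_i'$ are the probabilities that the floor type of $i$ and the ceiling type report $i$. If $p_i>-4$, then $q_i=1$, so $F_i\ge0$. If $p_i<4$, then $q_i'=0$, so $F_i\le0$. The state is balanced, and Lemma A.4 gives CLS-hardness.

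### A.5 Membership in CLS

Treat the institution and each type as a player. Payoffs are sums of pairwise interactions, so this is a polymatrix game. Finding an exact equilibrium of such a game is in PPAD [14].

For PLS, search over assignments $\sigma$ of reports to the good types. Give $\sigma$ the value $v(\sigma)=\max_f\Phi_\sigma(f)$. This is a linear program, so the value is a rational of polynomial length, and a maximizer $f_\sigma$ can be computed efficiently. The neighbor $\sigma'$ of $\sigma$ assigns best responses to $f_\sigma$. Then
$$v(\sigma')-v(\sigma)\ge\Phi(f_\sigma)-\Phi_\sigma(f_\sigma).$$
The right side is the total weighted regret of the good types. It vanishes at a local optimum. Lemma 3.1, with its saddle point computed by linear programming, then gives an equilibrium.

If the search starts with all good types reporting their own points, the values stay in $[0,1]$. The regret therefore falls to $\varepsilon$ within $O(1/\varepsilon)$ steps, as claimed in Section 7.

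The problem lies in PPAD $\cap$ PLS, which equals CLS [9]. This completes the proof of Theorem 5.1. ∎
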